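# The Largest Dimensional Effect for Independent Errors in Multicategory Pattern Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement is rated by the average fraction of the categories that must be searched to find the right one. Suppose that each of $K$ measurements has fraction at most $\varepsilon$. For fixed $K\ge2$, independent additive errors, and a fixed population whose density and marginals are square integrable, the best combined search is shown to have worst-case fraction $(\kappa_K+o(1))\,C\,\varepsilon^K(\ln 1/\varepsilon)^{K-1}$ as $\varepsilon\to0$. Here $C$ extends Bledsoe's correlational factor, and $\kappa_K$ is the squared norm of $K$-fold convolution on $L^2[0,1]$. The exact constant is also found for a search that does not know the error densities. For fully independent measurements, the worst case is determined within a factor of 3 for every $K$ and all individual fractions. It is determined asymptotically when there are many measurements and none dominates.

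## 1. *Introduction*

A system that identifies faces or fingerprints usually combines several measurements, each of which narrows the search by a known amount. Bledsoe [1] asked whether $K$ measurements, each leaving an average fraction $\varepsilon$ of the categories to be searched, together leave about $\varepsilon^K$. For small errors he found that a further measurement multiplies the fraction by about $2\varepsilon$ when the densities are uniform, and by about $\pi\varepsilon$ when they are normal. He called the excess the dimensional effect, and expected something like it in every system.

We determine how far formulas of this kind can be extended when the form of the error densities is not prescribed. The best case is a factor $2\varepsilon$ per measurement. The worst case is a factor of about $\varepsilon\ln(1/\varepsilon)$, and no search scheme avoids it. Sections 3.1–3.3 treat independent measurements. Section 3.4 gives the exact worst-case constants, for fixed $K$ and $\varepsilon\to0$, in Bledsoe's model of a correlated population with additive errors. The errors there are independent, and the extremal ones are symmetric and unimodal.

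The closest earlier work concerns the least expected number of guesses $G$ needed to find a random variable with $n$ values. For $K$ independent variables, Arikan's inequalities [2] bound the joint $G$ by $(1+\ln n)^K$ times the product of the separate ones. Béguinot and Rioul [3] found the optimal form of the one-variable inequality behind this bound. David and Wool [4] guess in order of the product of the separate ranks, which leads to an upper bound of order $(\ln n)^{K-1}$. We know of no earlier matching example or determination of the constant. Theorem 4 supplies both.

## 2. *One-Dimensional Case*

The first definitions do not depend on the dimension, so we state them in general. A category $X$ has density $f$. Its measurement $x$ has conditional density $p(x\mid X)$. A second category $Z$ is drawn from $f$, independently of $(X,x)$.

*Definition 1.* A *scheme* is a measurable real function $d(x,z)$; categories are searched in increasing order of $d$. Put

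$$F(d)=P\{d(x,Z)\le d(x,X)\},\qquad F^*=\inf_d F(d).$$

For $d=|z-x|$ and error density $g$, the number $F(d)$ is the $F(f,g)$ of [1]. The *rank* belonging to a scheme is $r(x,z)=P\{d(x,Z)\le d(x,z)\}$, with $x$ and $z$ held fixed. It satisfies $F(d)=E\,r(x,X)$, and $P\{r(x,Z)\le t\}\le t$ for each $x$ and $t\ge0$.

The next lemma is a form of the Neyman–Pearson lemma.

LEMMA 1.
$$2F^*=\iiint f(X)f(Z)\min\{p(x\mid X),p(x\mid Z)\}\,dx\,dX\,dZ .$$
*The infimum is attained by a scheme $r$ for which $r(x,Z)$ is uniform on $[0,1]$ for every $x$.*

PROOF. Write $F(d)$ as an integral, and add the same integral with $X$ and $Z$ exchanged. At least one of $d(x,Z)\le d(x,X)$ and $d(x,X)\le d(x,Z)$ holds, so the sum is at least the right side.

For equality, order the categories by decreasing $p(x\mid z)$, breaking ties by the first coordinate of $z$. Let $r(x,z)$ be the probability that $Z$ comes no later than $z$. The remaining ties have probability zero. Hence $r(x,Z)$ is uniform, and almost everywhere only the term with the smaller likelihood is present. Q.E.D.

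*Definition 2.* A *rule* on a unit cube is a measurable function $\varphi$ into $[0,1]$ with $\operatorname{vol}\{\varphi\le t\}\le t$ for all $t\ge0$. For a density $h$ on the cube, let

$$\Phi(h)=\frac12\iint\min\{h(u),h(v)\}\,du\,dv .$$

The proof of Lemma 1 also gives

$$\Phi(h)=\min_\varphi\int\varphi h. \tag{1}$$

In particular $\Phi$ is concave. On $[0,1]$, $\Phi(h)$ is at most the mean of $h$, with equality if $h$ is nonincreasing.

Let $\psi_h$ be the image of the measure $\sqrt{h(u)}\,du$ under the map $\ln h$. Its Fourier transform is $H(t)=\int h^{1/2+it}\,du$. For a product density we have $\psi_{h\otimes h'}=\psi_h*\psi_{h'}$.

Let $k(y)=\frac12e^{y/2}$ for $y<0$ and $k(y)=0$ otherwise. This is a probability density with autocorrelation $\frac14e^{-|y|/2}$. Since $\min(A,A')=\sqrt{AA'}\,e^{-|\ln A-\ln A'|/2}$,

$$2\Phi(h)=\iint e^{-|y-y'|/2}\psi_h(dy)\psi_h(dy')=4\|k*\psi_h\|^2=\frac2\pi\int\frac{|H(t)|^2}{1+4t^2}\,dt. \tag{2}$$

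Here and below $\|\cdot\|$ is the $L^2$ norm. The last expression is a known formula in the theory of ROC curves [5, 6].

*Definition 3.* For $s>0$ put $a=1/(e^s-1)$ and

$$h^\circ(u)=\frac{a(1+a)}{(u+a)^2}\quad(0\le u\le1),\qquad B=a(1+a)s^2=\left(\frac{s}{2\sinh(s/2)}\right)^2 .$$

The density $h^\circ$ has mean $\varepsilon=a(1+a)s-a$. Its distribution function $(1+a)u/(u+a)$ increases with $s$, and $\varepsilon$ decreases from $\frac12$ to $0$. We may therefore regard $s,a,B,h^\circ$ as functions of $\varepsilon\in(0,\frac12)$. Direct calculation gives

$$(\varepsilon+a)s=B,\qquad \frac{\varepsilon}{B}=\frac{s-1+e^{-s}}{s^2}\le\frac1s. \tag{3}$$

As $\varepsilon\to0$ we have $s\sim\ln(1/\varepsilon)$ and $B\sim\varepsilon\ln(1/\varepsilon)$.

The measure $\nu(du)=\sqrt{h^\circ/B}\,du=du/(s(u+a))$ has total mass 1, and under it $\ln h^\circ$ is uniform on $[-s,s]$.

The density $h^\circ$ is the continuous form of an extremal distribution in [3, Th. 3]. The case $t=0$ of the next lemma corresponds to that result. We shall need the other values of $t$ as well.

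LEMMA 2. *Let $w(y)=\frac12\bigl(1-\bigl|\frac{\sin 2y}{2y}\bigr|\bigr)$, with $w(0)=0$. If a density $h$ on $[0,1]$ has mean $\varepsilon\in(0,\frac12)$, then for all real $t$,*

$$|H(t)|^2\le B\exp\left(-\frac{w(st)}{(1+2|t|)^2}\right).$$

PROOF. Put $q=\sqrt{h/h^\circ}$ and $\ell=\ln h^\circ$. Then

$$E_\nu q^2=\frac{\varepsilon+a}{a(1+a)s}=1,\qquad \frac{H(t)}{\sqrt B}=E_\nu\bigl[q^{1+2it}e^{it\ell}\bigr].$$

Hence, for a suitable real $\theta$,

$$\frac{|H(t)|}{\sqrt B}=1-\frac12E_\nu\bigl|q^{1+2it}-e^{-i(t\ell+\theta)}\bigr|^2 .$$

Consider the map $\zeta\mapsto\zeta|\zeta|^{-2it}$ of the complex plane, with $0\mapsto0$. In orthonormal polar frames its derivative is a shear with off-diagonal entry $-2t$. Its Lipschitz constant is therefore at most $1+2|t|$. It fixes the unit circle and sends $q^{1+2it}$ to the real number $q$. Thus

$$(1+2|t|)\,\bigl|q^{1+2it}-e^{-i(t\ell+\theta)}\bigr|\ge|\sin(t\ell+\theta)| .$$

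Since $\ell$ is uniform on $[-s,s]$, we have $E_\nu\sin^2(t\ell+\theta)\ge w(st)$. Now use $1-y\le e^{-y}$ and square. Q.E.D.

Note that $w(y)=y^2/3+O(y^4)$ near $0$, and that $w(y)\ge c_0\min(y^2,1)$ for an absolute constant $c_0>0$.

## 3. *Multidimensional Case*

*Assumption.* Until Section 3.4, the $K$ pairs $(X_j,x_j)$ are independent. As in [1, Section 2], the density of the error $x_j-X_j$ may depend on $X_j$.

Let $F^{(j)}$ be the value of $F^*$ for the $j$th measurement alone.

*Question:* Given the numbers $F^{(j)}$, how small and how large can the combined $F^*$ be?

The first half is easy.

THEOREM 1. *$F^*\ge2^{K-1}\prod_jF^{(j)}$. Equality is possible for any values $F^{(j)}\in(0,\frac12]$.*

PROOF. The minimum of two products of nonnegative numbers is at least the product of the minima. Apply this in Lemma 1.

For equality we use a construction that will be needed again. Given densities $h_j$ on $[0,1]$, let $X_j$ be uniform on $[0,1)$. Put $x_j=X_j+E_j\pmod 1$, where $E_j$ has density $h_j(2|e|)$ on $[-\frac12,\frac12]$. Lemma 1 gives

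$$F^{(j)}=\Phi(h_j),\qquad F^*=\Phi(h_1\otimes\cdots\otimes h_K). \tag{4}$$

Take $h_j$ uniform on $[0,2F^{(j)}]$. Q.E.D.

*Definition 4.* For $\varepsilon_1,\dots,\varepsilon_K\in(0,\frac12)$, let $W=W(\varepsilon_1,\dots,\varepsilon_K)$ be the supremum of $F^*$ over all systems with $F^{(j)}\le\varepsilon_j$. Let $s_j,a_j,B_j,h_j^\circ$ correspond to $\varepsilon_j$ as in Definition 3. Put

$$S=\Bigl(\sum_js_j^2\Bigr)^{1/2},\qquad W^\circ=\Phi(h_1^\circ\otimes\cdots\otimes h_K^\circ).$$

LEMMA 3. *$W$ is the supremum of $\Phi(h_1\otimes\cdots\otimes h_K)$ over nonincreasing densities $h_j$ on $[0,1]$ with means $\varepsilon_j$.*

PROOF. By (4), $W$ is at least this supremum.

Conversely, take any system, and let $r_j$ be the scheme of Lemma 1 for its $j$th measurement. The variable $r_j(x_j,X_j)$ has mean $F^{(j)}$. It has a density $h_j$, because the law of $(x_j,X_j)$ is absolutely continuous with respect to that of $(x_j,Z_j)$. Write $h=\bigotimes h_j$.

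Given $x$, the variables $r_j(x_j,Z_j)$ are independent and uniform. So for every rule $\varphi$, the scheme $\varphi(r_1,\dots,r_K)$ has $F\le\int\varphi h$. By (1), $F^*\le\Phi(h)$.

Rearranging each $h_j$ in decreasing order preserves $\Phi(h)$ and does not raise the means. Replacing $h_j$ by the constant 1 cannot lower $\Phi(h)$, since a rule may ignore a coordinate. By concavity, mixing $h_j$ with the constant 1 cannot lower it either. Such mixing raises the mean to exactly $\varepsilon_j$. Q.E.D.

### 3.1 *The Dimensional Effect for Every $K$*

We search in order of $\prod(u_j+a_j)$, where the $u_j$ are the separate ranks. Without the shifts $a_j$, this is Fisher's method of combining tests [7] and the ordering used in [4]. The corresponding rule is

$$\varphi^\circ(u)=\operatorname{vol}\Bigl\{v\in[0,1]^K:\prod(v_j+a_j)\le\prod(u_j+a_j)\Bigr\}.$$

It depends only on the numbers $\varepsilon_j$.

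LEMMA 4. *Let $m$ be the maximum density of a sum of independent uniform variables on intervals of lengths $s_1,\dots,s_K$. If the densities $h_j$ have means at most $\varepsilon_j$, then*

$$\int\varphi^\circ\,(h_1\otimes\cdots\otimes h_K)\le m\prod B_j .$$

PROOF. Substitute $y_j=\ln(v_j+a_j)$, which ranges over an interval of length $s_j$. Let $Y$ be the sum of independent uniform variables on these intervals. Then

$$\varphi^\circ(u)=\prod s_j\cdot E\Bigl[e^Y;\ e^Y\le\prod(u_j+a_j)\Bigr]\le m\prod s_j(u_j+a_j).$$

Integrate and use (3). Q.E.D.

THEOREM 2. *For every $K$ and all $\varepsilon_j\in(0,\frac12)$,*

$$\frac{\prod B_j}{2+\sqrt2\,S}\ \le\ W^\circ\ \le\ W\ \le\ \min\Bigl\{\frac12,\frac{\sqrt2}{S}\Bigr\}\prod B_j .$$

*The two outer expressions differ by a factor of at most 3.*

PROOF. By (2) and Lemmas 2 and 3, $W\le\frac12\prod B_j$.

Ball's theorem [8] says that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, $m\le\sqrt2/S$ in Lemma 4. This gives the other upper bound.

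For the lower bound, (2) gives

$$W^\circ=\tfrac12\prod B_j\cdot E\,e^{-|Y|/2},\qquad Y=\sum_j(\ell_j-\ell_j'), \tag{5}$$

where all the $\ell_j,\ell'_j$ are independent, and $\ell_j,\ell_j'$ are uniform on $[-s_j,s_j]$. The density of $Y$ is symmetric and log-concave, hence unimodal. Its variance is $2S^2/3$.

A symmetric unimodal density is a mixture of symmetric uniform densities. So $Y$ has the law of $RV$, where $V$ is uniform on $[-1,1]$, $R\ge0$ is independent of $V$, and $ER^2=2S^2$. Using $(1-e^{-y})/y\ge1/(1+y)$ and Jensen's inequality,

$$E\,e^{-|Y|/2}\ge E\,\frac1{1+R/2}\ge\frac1{1+S/\sqrt2}.$$

Finally, $(2+\sqrt2S)\min\{\frac12,\sqrt2/S\}$ is largest at $S=2\sqrt2$, where it equals 3. Q.E.D.

### 3.2 *Many Measurements*

The factor 3 disappears when no single measurement dominates.

THEOREM 3. *Along any sequence of vectors $(\varepsilon_1,\dots,\varepsilon_K)$ with $\max_js_j/S\to0$, we have $W/W^\circ\to1$. Moreover:*

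(a) *If $S\to\infty$, then $W\sim\sqrt{3/\pi}\;S^{-1}\prod B_j$.*

(b) *If $S\to S_0<\infty$, then $W\to P\{N>S_0/\sqrt6\}$, where $N$ is standard normal.*

PROOF. By passing to subsequences, it suffices to prove (a) and (b) for both $W$ and $W^\circ$. Let $s_1$ be the largest $s_j$, and let $h=\bigotimes h_j$ be as in Lemma 3. All estimates are uniform in $h$.

(a) Put $Q(t)=\prod_j\bigl(|H_j(t)|^2/B_j\bigr)$, and fix an integer $T\ge2$. We treat three ranges of $t$.

First let $|t|\le\min(T,1/s_1)$, and put $\tau=St$. The bound on $Q(\tau/S)$ supplied by Lemma 2 tends to $e^{-\tau^2/3}$ for each $\tau$. It is dominated by $\exp(-c\tau^2)$, where $c=c_0/(1+2T)^2$. So this range contributes at most $(\sqrt{3\pi}+o(1))/S$ to $\int Q\,dt$.

Next let $1/s_1<|t|\le T$. Then $w(s_jt)\ge c_0s_j^2/s_1^2$, and Lemma 2 for $j\ge2$ gives

$$Q(t)\le\frac{|H_1(t)|^2}{B_1}\exp\bigl(-c(S^2/s_1^2-1)\bigr).$$

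By (2) and (3),

$$\int_{-T}^T|H_1|^2dt\le\pi(1+4T^2)\varepsilon_1\le\pi(1+4T^2)B_1/s_1 .$$

Since $S/s_1\to\infty$, this range contributes $o(1/S)$. Therefore

$$\int_{-T}^TQ\,dt\le(\sqrt{3\pi}+o(1))/S. \tag{6}$$

For $|t|>T$ we use a device of Wiener's. The nonnegative function $Q$ is the Fourier transform of a finite positive measure. The triangle $\Delta(t)=\max(1-|t|,0)$ has a nonnegative Fourier transform. Consequently, for every integer $n$,

$$\int\Delta(t-n)Q(t)\,dt\le\int\Delta(t)Q(t)\,dt .$$

The functions $\Delta(t-n)$ with $|n|\ge T$ sum to 1 on $|t|\ge T$. Hence

$$\int_{|t|>T}\frac{Q\,dt}{1+4t^2}\le\sum_{|n|\ge T}\frac1{(|n|-1)^2}\int_{-1}^1Q\,dt .$$

Combining this with (2) and (6), and then letting $T\to\infty$, we get

$$\limsup\frac{SW}{\prod B_j}\le\frac{\sqrt{3\pi}}{\pi}.$$

For the densities $h_j^\circ$ we have $Q(t)=\prod_j\bigl(\sin(s_jt)/(s_jt)\bigr)^2$, so $Q(\tau/S)\to e^{-\tau^2/3}$. Fatou's lemma in (2) gives the matching lower bound for $W^\circ$.

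(b) Now $s_1\to0$, and $\varepsilon_j=\frac12-s_j/6+O(s_j^2)$. Let $U_j$ have density $h_j$ and let $V_j$ be uniform on $[0,1]$, all independent.

Because $h_j$ is nonincreasing, the function $P\{U_j\le u\}-u$ is nonnegative. Its integral is $\frac12-\varepsilon_j$. Thus $0\le\frac13-EU_j^2\le1-2\varepsilon_j$, and $\operatorname{Var}U_j=\frac1{12}+O(s_j)$.

Searching in order of $\sum s_ju_j$ shows that

$$\Phi(h)\le P\Bigl\{S^{-1}\sum s_j(V_j-U_j)\le0\Bigr\}.$$

The normalized sum has mean tending to $S_0/6$ and variance tending to $1/6$. Its terms are bounded by $s_1/S\to0$. By the central limit theorem, the probability tends to $P\{N>S_0/\sqrt6\}$.

In (5), $\prod B_j\to e^{-S_0^2/12}$, and $Y$ tends in law to a centered normal variable of variance $2S_0^2/3$. Hence $Ee^{-|Y|/2}\to2e^{S_0^2/12}P\{N>S_0/\sqrt6\}$, and $W^\circ$ has the required limit. Q.E.D.

### 3.3 *Accurate Measurements*

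We now fix $K\ge2$ and let the individual fractions tend to zero. Constants in $O(\cdot)$ may depend on $K$.

*Definition 5.* Let

$$\kappa_K=\sup\bigl\{\|\theta^{*K}\|^2:\ \theta\ge0,\ \ \theta=0\text{ outside }[0,1],\ \ \|\theta\|=1\bigr\},$$

where $\theta^{*K}$ is the $K$-fold convolution. Let $m_K$ be the maximum density of a sum of $K$ independent uniform variables on $[0,1]$. This maximum is attained at $K/2$.

Young's inequality gives $\kappa_K\le1$. If $b_1,\dots,b_K$ are nonnegative and supported in an interval of length $L$, then

$$\|b_1*\cdots*b_K\|^2\le\prod_j\|b_j^{*K}\|^{2/K}\le\kappa_KL^{K-1}\prod_j\|b_j\|^2 . \tag{7}$$

The first step is Plancherel's theorem with Hölder's inequality. The second is a change of scale.

LEMMA 5. *Let $\Lambda\ge8$. If densities $h_j$ on $[0,1]$ satisfy $\Phi(h_j)\le\varepsilon_j$, where $\varepsilon_j\ge e^{-\Lambda}$, then*

$$\Phi(h_1\otimes\cdots\otimes h_K)\le\bigl(\kappa_K+O(\Lambda^{-1/3})\bigr)\Lambda^{K-1}\prod\varepsilon_j .$$

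PROOF. Write $h=\bigotimes h_j$, $\psi_j=\psi_{h_j}$, $b_j=k*\psi_j$ and $n_j=\sqrt{\varepsilon_j/2}$. By (2),

$$\|b_j\|\le n_j,\qquad \Phi(h)=2\|b_1*\psi_2*\cdots*\psi_K\|^2 .$$

Also $\operatorname{vol}\{h_j>e^y\}\le\min(1,e^{-y})$, so

$$b_j(y)=\tfrac12e^{y/2}\operatorname{vol}\{h_j>e^y\}\le\tfrac12e^{-|y|/2}\le n_je^{-(|y|-\Lambda)/2}. \tag{8}$$

The measures $\psi_j$ may have atoms. We first replace them by the functions $b_j$, at negligible cost. Put

$$\eta=\Lambda^{-1/3},\qquad \omega(y)=\tfrac\eta2e^{-\eta|y|},\qquad \tilde b=(b_1^2*\omega)^{1/2}.$$

Then $\|\tilde b\|=\|b_1\|$. By the Cauchy–Schwarz inequality,

$$\tilde b(y)\tilde b(y+z)\ge\int b_1(y-v)\,b_1(y+z-v)\,\omega(v)\,dv .$$

Integrating in $y$ shows that the autocorrelation of $\tilde b$ is everywhere at least that of $b_1$. Hence $\|b_1*\Psi\|\le\|\tilde b*\Psi\|$ for every finite positive measure $\Psi$.

Furthermore $\tilde b(y-z)\ge e^{-\eta|z|/2}\tilde b(y)$, which implies $\tilde b\le(1+\eta)\,\tilde b*k$. Applying this $K-1$ times, we obtain

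$$\Phi(h)\le2(1+\eta)^{2K-2}\,\|\tilde b*b_2*\cdots*b_K\|^2. \tag{9}$$

We next restrict each factor to $[-\Lambda,\Lambda]$. By (8) and $\eta\le\frac12$,

$$\tilde b(y)^2\le\frac\eta2e^{-\eta(|y|-\Lambda)}\int b_1(v)^2e^{\eta(|v|-\Lambda)}dv\le\frac{5\eta}2\,n_1^2\,e^{-\eta(|y|-\Lambda)} .$$

Together with (8), this shows that the part of the $j$th factor outside $[-\Lambda,\Lambda]$ has $L^1$ norm $O(\eta^{-1/2}n_j)$. The whole factor has $L^1$ norm $O(\Lambda^{1/2}n_j)$.

Restrict the factors one at a time. Bound each change by Young's inequality, using the $L^1$ norm for the discarded part, the $L^2$ norm for one other factor, and the $L^1$ norm for the rest. The total change in the norm in (9) is

$$O\bigl(\eta^{-1/2}\Lambda^{(K-2)/2}\bigr)\prod n_j=O(\Lambda^{-1/3})\,\Lambda^{(K-1)/2}\prod n_j .$$

By (7), the restricted convolution has squared norm at most

$$\kappa_K(2\Lambda)^{K-1}\prod n_j^2=\tfrac12\kappa_K\Lambda^{K-1}\prod\varepsilon_j .$$

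Substitution in (9) completes the proof. Q.E.D.

From now on $\Lambda=\ln(1/\varepsilon)$ unless otherwise stated.

LEMMA 6. *As $\varepsilon\to0$, there are nonincreasing densities $h$, with mean at most $\varepsilon$ and support in $[0,o(1)]$, such that*

$$\Phi(h^{\otimes K})\ge(\kappa_K-o(1))\Lambda^{K-1}\varepsilon^K .$$

PROOF. Fix $\eta\in(0,1)$ and a function $\theta\ge0$ supported in $[-1+\eta,1-\eta]$, with $\|\theta\|^2=1-\eta$. Put

$$\psi(y)=\sqrt{\frac{\varepsilon}{2\Lambda}}\;\theta(y/\Lambda).$$

Then $\|\psi\|^2=(1-\eta)\varepsilon/2$. By the Cauchy–Schwarz inequality, $\int e^{|y|/2}\psi\,dy\le\varepsilon^{\eta/2}$.

Add to $\psi(y)\,dy$ an atom at $y=2\Lambda$ of mass $\varepsilon\bigl(1-\int e^{y/2}\psi\,dy\bigr)$, and call the result $\psi'$. Then

$$\int e^{y/2}\psi'(dy)=1,\qquad \delta:=\int e^{-y/2}\psi'(dy)\le\varepsilon^{\eta/2}+\varepsilon^2 .$$

Let $h$ be the nonincreasing function on $(0,\delta)$ for which $\ln h$ carries Lebesgue measure to $e^{-y/2}\psi'(dy)$. Put $h=0$ on the rest of $[0,1]$. Then $h$ is a density and $\psi_h=\psi'$. For small $\varepsilon$ its mean is

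$$\Phi(h)=2\|k*\psi'\|^2\le2(\|\psi\|+\varepsilon\|k\|)^2\le\varepsilon .$$

The functions $k_\Lambda(y)=\Lambda k(\Lambda y)$ form an approximate identity, and

$$\Phi(h^{\otimes K})\ge2\|k*\psi^{*K}\|^2=2^{1-K}\,\|k_\Lambda*\theta^{*K}\|^2\,\Lambda^{K-1}\varepsilon^K .$$

The coefficient tends to $2^{1-K}\|\theta^{*K}\|^2$. Its supremum over $\theta$ is $(1-\eta)^{2K-1}\kappa_K$. Choose $\theta$ nearly extremal, and let $\eta\to0$ slowly enough. Q.E.D.

For a random variable $Y$ with probabilities $p_1\ge p_2\ge\cdots$, let $G(Y)=\sum ip_i$.

THEOREM 4. (a) *For fixed $K\ge2$ and $\varepsilon\to0$,*
$$W(\varepsilon,\dots,\varepsilon)=(\kappa_K+o(1))\Lambda^{K-1}\varepsilon^K .$$

(b) *For fixed $K\ge2$ and $n\to\infty$,*
$$\sup\frac{G(Y_1,\dots,Y_K)}{G(Y_1)\cdots G(Y_K)}=(\kappa_K+o(1))(\ln n)^{K-1},$$
*the supremum being over independent variables with at most $n$ values each.*

(c) *As $K\to\infty$, $\kappa_K\sim\sqrt{3/(\pi K)}$.*

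PROOF. Part (a) follows from Lemmas 3, 5 and 6 and formula (4).

For (b), associate with $Y_j$ the density $h_j$ that equals $np_i$ on the $i$th of $n$ equal subintervals of $[0,1]$. Then

$$\Phi(h_j)=\frac{G(Y_j)-\frac12}{n},\qquad \Phi\Bigl(\bigotimes h_j\Bigr)=\frac{G(Y_1,\dots,Y_K)-\frac12}{n^K}.$$

Lemma 5, with $\varepsilon_j=G(Y_j)/n$ and $\Lambda=\ln n$, gives the upper bound.

For the lower bound, take $h$ from Lemma 6 with $\varepsilon=(\ln n)/n$. Put $Y_j=\lceil nU_j\rceil$, where the $U_j$ are independent with density $h$. Then $G(Y_j)\le n\varepsilon+1\sim n\varepsilon$. Position in a guessing order, divided by $n^K$, is a rule on the cube. Hence $G(Y_1,\dots,Y_K)\ge n^K\Phi(h^{\otimes K})$, as required.

For (c), part (a) shows that $SW/B^K\to\sqrt K\,\kappa_K$ as $\varepsilon\to0$, for each $K$. Apply Theorem 3(a) along a sequence in which $\varepsilon$ tends to zero fast enough with $K$. Q.E.D.

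The next example will be used against a searcher who does not know the error densities.

LEMMA 7. *As $\varepsilon\to0$, there are mixtures $\bar h$ of product densities on $[0,1]^K$ such that*

$$\Phi(\bar h)\ge(m_K-o(1))\Lambda^{K-1}\varepsilon^K .$$

*Every factor of every product is nonincreasing, has mean at most $\varepsilon$, and is supported in a common interval $[0,o(1)]$.*

PROOF. Fix $\eta\in(0,\frac12)$ and let

$$\Omega=\Bigl\{y\in[\eta,1-\eta]^K:\Bigl|\sum y_j-K/2\Bigr|\le\eta\Bigr\}.$$

Its volume satisfies $|\Omega|/(2\eta)\to m_K$ as $\eta\to0$.

Draw $Y$ uniformly from $\Lambda\Omega$. Let the $j$th factor give weight $2(1-\eta)\varepsilon e^{Y_j}$ to the uniform density on $[0,e^{-Y_j}]$, and the remaining weight to the uniform density on $[0,2\eta\varepsilon]$. The first weight is at most $2\varepsilon^\eta$, so this is a density for small $\varepsilon$. Its mean is at most $\varepsilon$, and its support lies in $[0,\varepsilon^\eta]$.

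Let $\bar h$ be the average of the product over $Y$. Keep only the first component of each factor, and write $u_j=e^{-y_j}$. This gives

$$\bar h(u)\ge\frac{(1-\eta)^K\varepsilon^K}{\Lambda^K|\Omega|}\;e^{2\sum y_j}\;P\{y-\xi\in\Lambda\Omega\},$$

where $\xi$ has independent exponential coordinates of mean $\frac12$.

Let $\Omega'$ be $\Omega$ contracted about its center by the factor $1-\eta$. The last probability tends to 1 uniformly for $y\in\Lambda\Omega'$. Changing variables in Definition 2, we find

$$\Phi(\bar h)\ge(1-o(1))\frac{(1-\eta)^K\varepsilon^K}{2\Lambda^K|\Omega|}\int_{\Lambda\Omega'}\int_{\Lambda\Omega'}e^{-|\sum y_j-\sum y_j'|}\,dy\,dy' .$$

Let $v(t)\,dt$ be the image of Lebesgue measure on $\Omega'$ under the map $\sum y_j$. The double integral equals

$$\Lambda^{2K}\iint e^{-\Lambda|t-t'|}v(t)v(t')\,dt\,dt'=(2+o(1))\Lambda^{2K-1}\|v\|^2 .$$

Since $v$ is supported in an interval of length $2\eta$, we have $\|v\|^2\ge|\Omega'|^2/(2\eta)$. Therefore

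$$\Phi(\bar h)\ge(1-o(1))(1-\eta)^{3K}\frac{|\Omega|}{2\eta}\,\Lambda^{K-1}\varepsilon^K .$$

Let $\eta\to0$ slowly enough. Q.E.D.

### 3.4 *Correlational Effect*

We return to additive errors on the real line, and allow the coordinates of the population to be dependent.

*Assumption.* The integer $K\ge2$ and the density $f$ on $\mathbb R^K$ are fixed. For every nonempty set $J$ of coordinates, including the full set, the marginal density $f_J$ is square integrable. The measurement is $x=X+E$, where $E$ is independent of $X$ and has density $g$.

*Definition 6.* Let $\mathcal G(\varepsilon)$ be the set of product densities $g=g_1\otimes\cdots\otimes g_K$ with $F(f_j,g_j)\le\varepsilon$ for every $j$. Here $F(f_j,g_j)$ is the one-dimensional fraction of [1], obtained by searching in order of distance. Write $F_g(d)$ for $F(d)$ under the error density $g$, and put

$$c_j=\int f_j^2,\qquad C=\frac{\int f^2}{c_1\cdots c_K}.$$

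For a normal population with nonsingular correlation matrix $(\rho_{ij})$, we have $C=\det(\rho_{ij})^{-1/2}$. This is the correlational factor of [1, Th. 10].

THEOREM 5. *Under the Assumption above, as $\varepsilon\to0$,*

$$\sup_{g\in\mathcal G(\varepsilon)}\ \inf_d\ F_g(d)=(\kappa_K+o(1))\;C\;\varepsilon^K\Bigl(\ln\frac1\varepsilon\Bigr)^{K-1}, \tag{10}$$

$$\inf_d\ \sup_{g\in\mathcal G(\varepsilon)}F_g(d)=(m_K+o(1))\;C\;\varepsilon^K\Bigl(\ln\frac1\varepsilon\Bigr)^{K-1}. \tag{11}$$

*Both formulas remain true if the $g_j$ are required to be symmetric and unimodal.*

PROOF. Let $A$ be the density of $Z-X$. It is the autocorrelation of an $L^2$ function, so it is even and continuous, with $A\le A(0)=\int f^2$. The same holds for its marginals. In particular,

$$F(f_j,g_j)=\int g_j(e)\int_0^{2|e|}A_j(y)\,dy\,de\ \le\ \int2c_j|e|\,g_j(e)\,de. \tag{12}$$

*Lower bounds.* For a density $h$ supported in $[0,o(1)]^K$, put

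$$g(e)=c_1\cdots c_K\;h(2c_1|e_1|,\dots,2c_K|e_K|).$$

If $h$ is a product of nonincreasing densities with means at most $\varepsilon$, then $g$ has symmetric unimodal factors. It belongs to $\mathcal G(\varepsilon)$ by (12).

Whether or not $h$ is a product, Lemma 1 and the continuity of $A$ give

$$\inf_dF_g(d)=\frac12\iint A(e-e')\min\{g(e),g(e')\}\,de\,de'=(C+o(1))\,\Phi(h).$$

Lemma 6 now gives the lower bound in (10).

Since $F_g(d)$ is linear in $g$, its supremum over a class is at least its value at any mixture from that class. So Lemma 7 gives the lower bound in (11).

*Upper bounds.* Fix $\eta\in(0,1)$. Choose $\delta>0$ so that, for all $j$, we have $2c_j\delta\le1$ and $A_j\ge(1-\eta)c_j$ on $[-2\delta,2\delta]$. Constants in $O(\cdot)$ may now depend on $f,\eta,\delta$, but not on $g$.

Call the error $E_j$ *small* if $|E_j|\le\delta$, and put $U_j=2c_j|E_j|$. For $g\in\mathcal G(\varepsilon)$, the equality in (12) gives

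$$(1-\eta)\int2c_j\min(|e|,\delta)\,g_j(e)\,de\le\varepsilon .$$

Thus $E_j$ fails to be small with probability $O(\varepsilon)$. Given that it is small, $U_j$ has a density $h_j$ on $[0,1]$. For small $\varepsilon$, the mean of $h_j$ is at most $\varepsilon'=\varepsilon/(1-\eta)^2$.

For each nonempty $J$, choose a rule $\varphi_J$ on $[0,1]^J$ and define

$$d_J(x,z)=\varphi_J\bigl((2c_j|z_j-x_j|)_{j\in J}\bigr),$$

with $d_J=2$ when the argument lies outside the cube. Let $r_J$ be the rank belonging to $d_J$, and let $r_\emptyset=1$.

Condition on a value of the error vector that is small on $J$. The event $d_J(x,Z)\le d_J(x,X)$ then confines $(Z-X)_J$ to a fixed set of volume at most $\varphi_J(U_J)/\prod_{j\in J}c_j$. So the conditional mean of $r_J(x,X)$ is at most

$$C_J\,\varphi_J(U_J),\qquad\text{where}\quad C_J=\int f_J^2\Big/\prod_{j\in J}c_j. \tag{13}$$

We interleave these searches. Put $\beta_J=1-\eta$ for the full set, and $\beta_J=\eta2^{-K}$ for every other set. Let $d=\min_Jr_J/\beta_J$. For each $x$,

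$$P\{d(x,Z)\le t\}\le\sum_J\beta_Jt\le t .$$

Hence $F_g(d)$ is at most the mean of $d(x,X)$. Split this mean according to the set $J$ of small errors, and on each part use $d\le r_J/\beta_J$ and (13).

A proper subset $J$ occurs with probability $O(\varepsilon^{K-|J|})$. If it is nonempty, take $\varphi_J=\varphi^\circ$ with parameter $\varepsilon'$. In Lemma 4 we have $m\le1/s$, so the conditional mean of $\varphi_J(U_J)$ is $O(\varepsilon^{|J|}\Lambda^{|J|-1})$. The proper subsets, including the empty one, therefore contribute $O(\varepsilon^K\Lambda^{K-2})$.

Writing $\varphi$ for the rule used on the full set, we obtain

$$F_g(d)\le\frac{C}{1-\eta}\int\varphi\,(h_1\otimes\cdots\otimes h_K)+O(\varepsilon^K\Lambda^{K-2}).$$

For (10), take the best $\varphi$. By (1) and Lemma 5, the integral is at most $(\kappa_K+o(1))\Lambda^{K-1}\varepsilon'^K$.

For (11), take $\varphi=\varphi^\circ$ with parameter $\varepsilon'$, so that $d$ does not depend on $g$. In Lemma 4 we now have $m=m_K/s$. The integral is therefore at most $(m_K+o(1))\Lambda^{K-1}\varepsilon'^K$.

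Since $\eta$ is arbitrary, both upper bounds follow. Q.E.D.

## 4. *Summary and Comments*

For independent measurements with a common fraction $\varepsilon$, the penalty per measurement is the limit of $(F^*)^{1/K}/\varepsilon$ as $K\to\infty$. Table I shows its range.

TABLE I. PENALTY PER MEASUREMENT

| System | Penalty | Source |
|---|---|---|
| Best possible | $2$ | Theorem 1 |
| Normal densities, small $\varepsilon$ | about $\pi$ | [1] |
| Worst possible | $B/\varepsilon=s^2/(s-1+e^{-s})$ | Theorem 2 |

The last entry is about 4.6, 7.5 and 10.1 for $\varepsilon=10^{-1}$, $10^{-2}$ and $10^{-3}$. By Theorem 5, no bound of the form $D_K\,C\,\varepsilon^K$ can hold for all symmetric unimodal errors. This is so even for two measurements, a normal population, and the best possible search. The correlational factor $C$ carries over to the worst case unchanged.

The extremal problem defining $\kappa_2$ was studied by Garsia, Rodemich and Rumsey [9], who found $\kappa_2=0.68698\ldots$. This value is not used in our proofs. By (5), the densities $h^\circ$ give only the constant $m_{2K}$, which is $2/3$ for $K=2$. They are thus asymptotically worst for many measurements, but not for two.

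The ratio $m_K/\kappa_K$ of (11) to (10) is the worst-case cost of not knowing the error densities. It is about $1.456$ for $K=2$. It tends to $\sqrt2$ as $K\to\infty$, by Theorem 4(c) and the local limit formula $m_K\sim\sqrt{6/(\pi K)}$.

The spherical and cubical searches of [1] can do much worse than (11). Let each error be uniform on $[-M,M]$ with probability $2(1-\eta)\varepsilon$, and uniform on $[-\eta\varepsilon/c_j,\eta\varepsilon/c_j]$ otherwise. By (12), this density belongs to $\mathcal G(\varepsilon)$. Suppose only the $j$th error is of the first kind, and let $M\to\infty$. The sphere or cube centered at $x$ and passing through $X$ then tends to a half-space bounded by $z_j=X_j$, which contains $Z$ with probability $\frac12$. Both searches therefore have worst-case fraction at least $(K-o(1))\varepsilon$, which is worse than using one measurement alone.

The results also apply to the combination of independent statistical tests. Suppose the $j$th $p$-value is uniform under the null hypothesis and has density $h_j$ under the alternative. The area under its ROC curve is $1-\int uh_j$, and the area for the best combination is $1-\Phi(\bigotimes h_j)$. Theorems 2–4 thus describe the combined area that the separate areas guarantee.

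We have not found $W$ exactly for fixed $K\ge2$ and fixed $\varepsilon_j$. In that range our result is the factor-3 estimate of Theorem 2.
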